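# Cauchy Tails and the Global Linear Convergence of Smoothing Inexact Newton Methods for Solvable Column Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

The one-step smoothing Newton method, with an Armijo search on the Euclidean residual, is studied without any bound on the inverse Newton matrices. Suppose that the target for the smoothing parameter is proportional to the residual and that the forcing term is fixed. If the smoothing kernel has a Cauchy tail, as the arctangent smoothing does, then the residual converges Q-linearly on every solvable linear complementarity problem with a column sufficient matrix. The ratio depends on the problem, but not on the starting point or the errors. Conversely, for a positive forcing term, no other continuous, even, positive, unimodal kernel has this property. With the CHKS function, admissible errors can keep the residual above a multiple of $1/k$ on a monotone problem in two variables. For the classical light-tailed kernels, Q-linear convergence is proved on every solvable linear problem with a sufficient matrix, provided that the error in each linear equation is at most a multiple of its smoothing error. The result for Cauchy tails extends to a class of monotone nonlinear problems, but not to all $P_0$ matrices.

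## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0. \tag{1}$$

It is a linear complementarity problem (LCP) when $F(x)=Mx+q$. Its solutions are the zeros of the natural residual $m(x)=\min\{x,F(x)\}$.

Smoothing methods [3] replace the absolute value in $2\min\{a,b\}=a+b-|a-b|$ by $\mu\psi((a-b)/\mu)$, where $\mu>0$. This turns $m(x)$ into a smooth map $\Phi(\mu,x)$. The one-step scheme of Qi, Sun, and Zhou [4] applies Newton's method to $H=(\mu,\Phi)$, with an Armijo search on $\|H\|^2$. An inexact version allows a linear residual of size $\theta\|H\|$, where $\theta$ is the forcing term (see [5, 6]).

Many choices of $\psi$ have been proposed. The Chen–Harker–Kanzow–Smale (CHKS) and neural network functions are

$$\psi(u)=\sqrt{u^2+4},\qquad \psi(u)=2\ln\bigl(2\cosh(u/2)\bigr). \tag{2}$$

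Following Li and Li [2], Wan, Li, and Huang [1] built an inexact method on

$$\psi(u)=\frac2\pi u\arctan u-\frac1\pi\ln(1+u^2). \tag{3}$$

Their aim was fast convergence under weak hypotheses, but their rate statement assumes that every generalized Jacobian at the limit is nonsingular. This leaves two questions. Does the method have a rate without such an assumption? Does the choice of $\psi$ affect the answer?

The global linear rates known to us for methods driven by the Euclidean residual [7–9] require the inverse Newton matrices to stay bounded. This already fails for a monotone LCP in two variables (Problem 1 below). Without it, Hotta, Inaba, and Yoshise [10] proved an iteration bound polynomial in $1/\varepsilon$ for monotone LCPs. Huang, Qi, and Sun [11] obtained fast local convergence for these problems under strict complementarity.

Dai et al. [12] recently proved polynomial complexity for symmetric cone programs satisfying Slater's condition. They use the CHKS function, exact directions, and neighborhoods measured in a barrier metric. Interior-point methods have linear rates for sufficient matrices [13, 14], with much better explicit constants than ours. Those bounds involve the handicap, which is infinite for a matrix that is column sufficient but not sufficient.

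We prove the following results. The first three use a target for $\mu$ proportional to $\|H\|$.

1. With (3), or any kernel with a Cauchy tail, a fixed forcing term gives global Q-linear convergence on every solvable column sufficient LCP (Theorem 15). Strict complementarity, an interior point, and boundedness of the solution set are not needed.
2. Q-linear convergence also holds for solvable problems with $F(x)=Mx+q+E^\top g(Ex)$, where $M$ is positive semidefinite and $g'$ is positive definite and locally Lipschitz (Theorem 19).
3. Among the kernels of Definition 1, a Cauchy tail is necessary for a uniform linear rate with a fixed positive forcing term, even with exact line search (Theorem 20). No such kernel gives a uniform rate on all $P_0$ problems with nonempty bounded solution sets (Proposition 23).
4. With a light-tailed kernel such as those in (2), the method is Q-linear on every solvable sufficient LCP if the linear errors are bounded by a multiple of the smoothing errors (Theorem 18). This includes the usual exact method. A fixed forcing term alone can make it sublinear (Theorem 22).
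5. The algorithm of [1], unchanged, needs $O(\ln^2(1/\varepsilon))$ iterations on a column sufficient LCP with a nonempty bounded solution set, if its inexact parameters stay away from their upper limit (Corollary 17).

The proofs allow the Newton direction to be much longer than the residual. What must be bounded is the relative change of each $x_i-F_i(x)$. Column sufficiency bounds that change in terms of the right-hand side of the Newton equation. Euler's identity, applied with a suitably chosen solution, cancels the large part of that right-hand side.

Section 2 describes the kernels. Section 3 gives the matrix estimates and the algorithm. Section 4 proves the convergence theorems, Section 5 proves the converse results, and Section 6 concludes.

We write $N=\{1,\dots,n\}$, and $S$ is the solution set of (1). The norm $\|\cdot\|$ is Euclidean. Minima and inequalities between vectors are componentwise. Positive definite and semidefinite matrices need not be symmetric. Constants denoted by $C$ depend only on the kernel and the parameters of the algorithm, while those denoted by $C'$ may also depend on the problem. Both may change from line to line.

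## 2. Smoothing the Absolute Function

**Definition 1.** A *kernel* consists of a constant $G_0$ and a continuous, even, positive probability density $\rho$ that is nonincreasing on $[0,\infty)$. We put

$$\begin{gathered}p(u)=\int_{-\infty}^u\rho,\qquad T(u)=\min\{p(u),1-p(u)\},\\ G(u)=G_0-\int_0^{|u|}T,\qquad \ell(u)=(1+|u|)T(u).\end{gathered} \tag{4}$$

Set $\psi(u)=|u|+2G(u)$ and $f(u)=(u+\psi(u))/2$. Then $f'=p$ and $f''=\rho$, and $\mu\psi(t/\mu)\to|t|$ as $\mu\downarrow0$. With $u=(a-b)/\mu$, the smoothed minimum is

$$\phi(\mu,a,b)=\tfrac12\bigl(a+b-\mu\psi(u)\bigr)=a-\mu f(u)=\min\{a,b\}-\mu G(u). \tag{5}$$

**Definition 2.** The kernel has a *Cauchy tail* if $c_1\le\ell(u)\le c_2$ for all $u$ and some $c_1,c_2>0$. It has a *light tail* if $G_0=\int_0^\infty T<\infty$ and $G(u)\le c_3\ell(u)$ for all $u$ and some $c_3$.

Function (3) comes from $\rho(u)=1/(\pi(1+u^2))$ and $G_0=0$, and it has a Cauchy tail. Both functions in (2) have light tails. With $G_0=\int_0^\infty T$, so do the Gaussian kernel and every kernel with $T(u)\asymp(1+|u|)^{-\alpha}$, $\alpha>1$. The CHKS function has $\alpha=2$.

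**Proposition 3.** *(i) On $\mu>0$, the function $\phi$ is concave and positively homogeneous, and*

$$\nabla\phi=\bigl(-A(u),\,1-p(u),\,p(u)\bigr),\qquad A(u)=G(u)+|u|T(u). \tag{6}$$

*(ii) For a Cauchy tail, $|G(u)|+|A(u)|\le C(1+\ln(1+|u|))$. For a light tail, $0<G\le A\le C\ell$, and $\ell(v)\le C\ell(u)$ whenever $|v|\ge|u|$.*

*(iii) Let the tail be Cauchy or light. Suppose that $|\Delta\mu|\le\mu$ and $|\Delta a-\Delta b|\le V(\mu+|a-b|)$ with $V\ge1$. For $0\le s\le1/(4V)$, the error in linearizing $\phi$ along the step $s(\Delta\mu,\Delta a,\Delta b)$ has modulus at most*

$$C\mu V^2s^2. \tag{7}$$

*Proof.* (i) The function $\mu f(t/\mu)$ is the perspective of the convex function $f$. Differentiation gives (6), because $f(u)-up(u)=G(u)+|u|T(u)$.

(ii) Only the last assertion is not immediate. Let $0\le u\le v$. If $v\le2u+1$, then $\ell(v)\le2\ell(u)$. Otherwise $1+v\le2(v-u)$, so

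$$\ell(v)\le2\int_u^vT\le2G(u)\le2c_3\ell(u).$$

(iii) In both cases $\ell$ is bounded. Since $|u|\rho(u)/2\le T(u/2)$ and $\rho\le\rho(0)$, we have $(1+|u|)^2\rho(u)\le C$.

Put $t=a-b$ and $\tau=\mu+|t|$. Let $\mu_s,t_s,\tau_s$, and $u_s=t_s/\mu_s$ be the values along the step. Then $3\mu/4\le\mu_s\le5\mu/4$ and $\tau_s\ge\tau/2$. Hence $|\Delta t-u_s\Delta\mu|\le4V\tau_s$. The second derivative of $\phi$ along the step has modulus

$$\frac{\rho(u_s)(\Delta t-u_s\Delta\mu)^2}{\mu_s}\le16V^2\mu_s(1+|u_s|)^2\rho(u_s)\le C\mu V^2.$$

Integrating twice gives (7). □

**Remark 4.** Function (3) satisfies $0\le\psi(u)\le|u|$ and $A(u)=-\ln(1+u^2)/(2\pi)$. Thus the inequality in [1, Proposition 2(1)] should be reversed. Also, $\phi$ is not locally Lipschitz at $\mu=0$ when $a\ne b$, contrary to [1, Lemma 7(ii)]. We use no result of [1] below.

## 3. A Smoothing Inexact Newton Algorithm

For $z=(\mu,x)$ with $\mu>0$, define

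$$\Phi_i(z)=\phi(\mu,x_i,F_i(x)),\qquad H(z)=(\mu,\Phi(z)),\qquad \Psi(z)=\|H(z)\|^2.$$

The following quantities refer to the point under consideration:

$$\begin{gathered}y=F(x),\quad t=x-y,\quad u=t/\mu,\quad \tau_i=\mu+|t_i|,\quad w_i=T(u_i),\\ \zeta_i=\mu G(u_i),\qquad A=(A(u_i))_{i\in N},\qquad P=\operatorname{diag}(p(u_i)).\end{gathered} \tag{8}$$

Thus $\zeta=m(x)-\Phi(z)$ is the smoothing error, and $w_i\tau_i=\mu\ell(u_i)$. By (6),

$$H'(z)=\begin{pmatrix}1&0\\-A&J\end{pmatrix},\qquad J=I-P+PF'(x). \tag{9}$$

**Definition 5** (see [15]). A matrix $M$ is *column sufficient* if the inequalities $d_i(Md)_i\le0$ for all $i$ imply that all these products vanish. It is *sufficient* if $M$ and $M^\top$ are both column sufficient.

Positive semidefinite matrices and $P$-matrices are sufficient. Every column sufficient matrix is a $P_0$ matrix, that is, its principal minors are nonnegative.

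In the next two lemmas, $P=\operatorname{diag}(p_i)$ is any diagonal matrix with $0\le p_i\le1$. We put $w_i=\min\{p_i,1-p_i\}$ and $J_P=I-P+PM$.

**Lemma 6.** *For every $M$ there is $\chi\ge1$ with the following property. For all $d$ and $P$, there is $d'$ such that $d'_i(Md')_i\le0$ for all $i$ and*

$$\max\{\|d-d'\|_\infty,\ \|M(d-d')\|_\infty\}\le\chi\|J_Pd\|_1. \tag{10}$$

*If $M$ is integral and all its minors have modulus at most $\Delta$, where $\Delta\ge1$, one can take $\chi=\Delta$.*

*Proof.* An elementary vector of the subspace $\{(d,Md):d\in\mathbb R^n\}$ is a nonzero member with minimal support. Up to scaling there are finitely many. Let $\chi$ be the largest ratio between the moduli of two nonzero entries of an elementary vector. Cramer's rule for $[M,-I]$ gives $\chi\le\Delta$ in the integral case.

By [17], $(d,Md)$ is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $(d,Md)$. For every $i$ with $d_i(Md)_i>0$, mark one of these two entries having the smaller modulus. That modulus is at most $|(J_Pd)_i|$.

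Let $(d',Md')$ be the sum of the terms that vanish at all marked positions. Then $d'_i(Md')_i\le0$ for every $i$. Each remaining term has maximum norm at most $\chi$ times the sum of its marked moduli. Since there is no cancellation, these sums add up to at most $\|J_Pd\|_1$. □

**Lemma 7.** *(i) If $M$ is column sufficient, then, with $\kappa=\kappa(M)=1+\sqrt n\,\chi$,*

$$w_i|(d-Md)_i|\le\kappa\|J_Pd\|\qquad\text{for all }d,\ P,\text{ and }i. \tag{11}$$

*Moreover, $J_P$ is nonsingular when all $p_i\in(0,1)$.*

*(ii) If $M$ is sufficient and all $p_i\in(0,1)$, then $K=(I-M)J_P^{-1}$ satisfies*

$$|K_{ij}|\le\frac{\max\{\kappa(M),\kappa(M^\top)\}}{\max\{w_i,w_j\}}. \tag{12}$$

*Proof.* (i) Put $\xi=J_Pd$. The vector $d'$ of Lemma 6 has $d'_i(Md')_i=0$ for all $i$. Therefore $\min\{|d_i|,|(Md)_i|\}\le\chi\|\xi\|_1$. Now (11) follows from

$$p_i(d-Md)_i=d_i-\xi_i,\qquad (1-p_i)(d-Md)_i=\xi_i-(Md)_i.$$

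If $\xi=0$ and all $w_i>0$, then $d=Md$, and so $d=\xi=0$.

(ii) Applying (11) to the columns of $J_P^{-1}$ gives $w_i|K_{ij}|\le\kappa(M)$. With $Q=I-M$, we have $K=Q(I-PQ)^{-1}=(I-QP)^{-1}Q$. Hence $K^\top=Q^\top(I-PQ^\top)^{-1}$ is the corresponding matrix for $M^\top$. This gives $w_j|K_{ij}|\le\kappa(M^\top)$. □

**Remark 8.** Lemma 6 is a proximity estimate of Hoffman type [18]. Bounds uniform in a diagonal scaling are familiar from weighted least squares [19]. Ma, Végh, and Vladu [14] characterize sufficient matrices by a symmetrically scaled bound. The one-sided scaling in (11) is the one that fits a Cauchy tail.

**Algorithm 9** (a smoothing inexact Newton method).

*Step 0.* Choose $\delta\in(0,1)$, $\sigma\in(0,1/2)$, $\gamma>0$, and $\theta\ge0$ with $\eta:=1-\gamma-\theta>0$. Choose a nondecreasing function $\beta$ with $0<\beta(h)\le\gamma h$ for $h>0$. Set $k=0$ and take $z^0$ in

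$$\Omega=\{z=(\mu,x):\mu>0,\ \mu\ge\beta(\|H(z)\|)\}. \tag{13}$$

*Step 1.* Put

$$\Delta\mu_k=\beta(\|H(z^k)\|)-\mu_k. \tag{14}$$

*Step 2.* Find any $\Delta x^k$ satisfying, at $z^k$,

$$J\Delta x^k=-\Phi+\Delta\mu_kA+r^k,\qquad \|r^k\|\le\theta\|H\|. \tag{15}$$

*Step 3.* Let $s_k$ be the largest $s\in\{1,\delta,\delta^2,\dots\}$ such that

$$\Psi(z^k+s\Delta z^k)\le(1-2\sigma\eta s)\Psi(z^k). \tag{16}$$

*Step 4.* Put $z^{k+1}=z^k+s_k\Delta z^k$, increase $k$, and go to Step 1.

**Remark 10.** The usual exact method has $\beta(h)=\gamma\min\{1,h^2\}$ and $\theta=0$. Lemma 11 and Section 4 remain valid if iteration $k$ uses some $\theta_k\in[0,\theta]$ in (15) and in the definition of $\eta$, since this only increases $\eta$. Algorithm 8 of [1] is then the case $\beta(h)=\gamma\min\{1,h^2\}$ and $r^k=\theta_k\Phi(z^k)$, with our $\gamma$ equal to their $\mu_0\gamma$.

Any $z^0$ with $\mu_0>0$ belongs to $\Omega$ when $\gamma$ is small enough. For (3), one may instead fix $\gamma$ and take any positive $\mu_0\ge\gamma(\|x^0\|+\|F(x^0)\|)/(1-\gamma)$.

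A direction satisfying (14) and (15) at $z\in\Omega$ is called *admissible*. We measure it by

$$V=\max\Bigl\{1,\ \max_{i\in N}\frac{|\Delta t_i|}{\tau_i}\Bigr\},\qquad \Delta t=\Delta x-F'(x)\Delta x. \tag{17}$$

**Lemma 11.** *Suppose that every $F'(x)$ is column sufficient.*

*(i) Algorithm 9 is well defined, $z^k\in\Omega$, and $-\mu_k<\Delta\mu_k\le0$. A number $s\in(0,1/2]$ satisfies (16) whenever*

$$\|e(s)\|\le\tfrac14\eta s\|H(z)\|,\qquad e(s):=\Phi(z+s\Delta z)-\Phi(z)-s\Phi'(z)\Delta z. \tag{18}$$

*(ii) If $F$ is affine and the tail is Cauchy or light, then*

$$s_k\ge\frac1C\min\Bigl\{\frac1V,\ \frac{\|H\|}{\sqrt n\,\mu V^2}\Bigr\}\ge\frac1{C\sqrt n\,V^2}. \tag{19}$$

*Proof.* By Lemma 7, (15) is solvable. For $z\in\Omega$ and $s\in[0,1]$, we have $\beta(\|H(z)\|)\le\mu+s\Delta\mu\le\mu$. Since (16) decreases $\|H\|$, the next iterate is in $\Omega$. Furthermore,

$$H(z+s\Delta z)=(1-s)H(z)+s\bigl(\beta(\|H(z)\|),r\bigr)+(0,e(s)).$$

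Under (18), its norm is at most $(1-3\eta s/4)\|H(z)\|$. For $s\le1/2$, we have $(1-3\eta s/4)^2\le1-\eta s$, so (16) holds. As $e(s)=o(s)$, the search is finite.

In case (ii), Proposition 3 gives $\|e(s)\|\le C\sqrt n\,\mu V^2s^2$ for $s\le1/(4V)$. Backtracking loses at most a factor $\delta$, and $\|H\|\ge\mu$. This proves (19). □

## 4. Convergence

By (16) and (19), a bound on $V$ gives a linear rate. Throughout this section we make the following assumption.

**Assumption 12.** The solution set $S$ is nonempty.

Until Theorem 19, let $F(x)=Mx+q$. Robinson's theorem on polyhedral multifunctions [20] gives $\varepsilon_1>0$ such that

$$\operatorname{dist}(x,S)\le C'\|m(x)\|\qquad\text{whenever }\|m(x)\|\le\varepsilon_1. \tag{20}$$

We compare the Newton direction with the direction towards a solution, as is done for interior-point methods in [21]. Here the solution need not be close to $x$ or strictly complementary. For $\bar x\in S$, write $\bar y=F(\bar x)$ and $\bar t=\bar x-\bar y$.

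**Lemma 13.** *There are $\varepsilon_0,D>0$ such that, whenever $\|m(x)\|\le\varepsilon_0$, some $\bar x\in S$ satisfies*

$$\bar t_i=0\quad\text{or}\quad0<\bar t_i/t_i\le D\qquad(i\in N). \tag{21}$$

*For this $\bar x$ and every $\mu>0$,*

$$J(x-\bar x)=\Phi+\mu A-\bar\xi,\qquad 0\le\bar\xi_i\le D\mu\ell(u_i). \tag{22}$$

*Proof.* If the first assertion fails, there are points $x^j$ with $m(x^j)\to0$ for which no solution satisfies (21) with $D=j$. Pass to a subsequence on which each $t_i^j$ has a limit $t_i^\infty\in[-\infty,\infty]$.

Consider the cone of vectors $\hat y-M\hat x$, where $\hat x,\hat y\ge0$, $\hat x_i=0$ unless $t_i^\infty>0$, and $\hat y_i=0$ unless $t_i^\infty<0$. We have

$$x^j=\max\{t^j,0\}+m(x^j),\qquad y^j=\max\{-t^j,0\}+m(x^j).$$

Hence $q=y^j-Mx^j$ lies in the closure of this cone. The cone is finitely generated, so it contains $q$. This gives a solution $\bar x$ for which every nonzero $\bar t_i$ has the sign of $t_i^\infty\ne0$. It satisfies (21) with a fixed $D$ for all large $j$, a contradiction.

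By homogeneity and (6), $\Phi=(I-P)x+Py-\mu A$. Thus the identity in (22) holds with $\bar\xi=(I-P)\bar x+P\bar y$. Complementarity and (21) give $\bar\xi_i=w_i|\bar t_i|\le Dw_i\tau_i$. □

Fix $x^*\in S$, and put $R=\|x^*-F(x^*)\|_\infty$ and $L(\mu)=\ln(e+R/\mu)$.

**Lemma 14.** *Let the kernel have a Cauchy tail and let $M$ be column sufficient. For every $z\in\Omega$ and every admissible direction:*

*(i) $\mu\|A\|+\|m(x)\|\le Cn\kappa\,(\|H\|+\mu L(\mu))$;*

*(ii) $V\le Cn\kappa^2(\|H\|/\mu+L(\mu))$;*

*(iii) if $\|m(x)\|\le\varepsilon_0$, then $V\le C'\|H\|/\mu$.*

*Proof.* (i) Put $t^*=x^*-F(x^*)$ and $u^*=t^*/\mu$. Let $\hat p_i$ be the mean value of $p$ between $u_i^*$ and $u_i$. By (5),

$$\Phi(\mu,x)-\Phi(\mu,x^*)=J_{\hat P}(x-x^*).$$

Also,

$$\min\{\hat p_i,1-\hat p_i\}\,|t_i-t_i^*|\ge\mu\Bigl|\int_{u_i^*}^{u_i}T\Bigr|\ge c_1\mu\ln\frac{1+|u_i|}{1+|u_i^*|}.$$

Since $m(x^*)=0$, Proposition 3 gives $\|\Phi(\mu,x^*)\|\le C\sqrt n\,\mu L(\mu)$. Therefore (11) yields

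$$\mu\ln(1+|u_i|)\le C\kappa\bigl(\|H\|+\sqrt n\,\mu L(\mu)\bigr).$$

Now use Proposition 3(ii) and $m(x)=\Phi+\zeta$.

(ii) We have $w_i\tau_i\ge c_1\mu$. Thus (11) gives

$$\frac{|(d-Md)_i|}{\tau_i}\le\frac{\kappa\|Jd\|}{c_1\mu}. \tag{23}$$

Take $d=\Delta x$. By (15), $\|J\Delta x\|\le2\|H\|+\mu\|A\|$, and (i) applies.

(iii) Take $\bar x$ from Lemma 13 and put $\lambda=-\Delta\mu/\mu\in[0,1)$. Adding $\lambda$ times (22) to (15) cancels $A$:

$$J\bigl(\Delta x+\lambda(x-\bar x)\bigr)=r-(1-\lambda)\Phi-\lambda\bar\xi. \tag{24}$$

The right-hand side has norm at most $2\|H\|+\sqrt n\,Dc_2\mu$. By (23),

$$|\Delta t_i+\lambda(t_i-\bar t_i)|\le C'\tau_i\|H\|/\mu.$$

Finally, $|t_i-\bar t_i|\le(1+D)\tau_i$ by (21). □

We can now prove the main convergence theorem.

**Theorem 15.** *Let $M$ be column sufficient, let the LCP be solvable, let the kernel have a Cauchy tail, and let $\beta(h)=\gamma h$.*

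*(i) There is $c<1$, independent of $z^0\in\Omega$ and of the errors $r^k$, such that*

$$\|H(z^{k+1})\|\le c\|H(z^k)\|\qquad\text{for all }k\ge0.$$

*Both $\|m(x^k)\|$ and $\operatorname{dist}(x^k,S)$ tend to zero R-linearly.*

*(ii) For $0<\varepsilon<\|H(z^0)\|$, the number of iterations needed to reach $\|H\|\le\varepsilon$ is at most*

$$1+Cn^{5/2}\kappa^4\ln^2\Bigl(e+\frac R\varepsilon\Bigr)\ln\frac{\|H(z^0)\|}{\varepsilon}. \tag{25}$$

*Proof.* On $\Omega$ we have $\mu\le\|H\|\le\mu/\gamma$. By Lemma 14(i), $\|m(x)\|\le C'\mu L(\mu)$. Hence there is $\bar\mu>0$ such that $\|m(x)\|\le\varepsilon_0$ whenever $z\in\Omega$ and $\mu\le\bar\mu$.

Lemma 14(iii) bounds $V$ for $\mu\le\bar\mu$, and Lemma 14(ii) bounds it for $\mu>\bar\mu$. Thus $V$ is bounded over all of $\Omega$ and all admissible directions. The contraction follows from (16) and (19). The remaining assertions of (i) follow from $\|m(x)\|\le C'\mu L(\mu)$ and (20).

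While $\|H\|>\varepsilon$, we have $\mu\ge\gamma\varepsilon$, so $V\le Cn\kappa^2L(\varepsilon)$. Then (19) gives $s_k\ge1/(Cn^{5/2}\kappa^4L(\varepsilon)^2)$, and (16) gives (25). □

**Remark 16.** For an integral $M$ with minors bounded by $\Delta\ge1$, we have $\kappa\le1+\sqrt n\,\Delta$. For the smoothing (3) with fixed parameters, (25) is then polynomial in $n$, $\Delta$, and the displayed logarithms. This covers the optimality conditions of solvable linear programs with totally unimodular constraint matrices, however degenerate. The algorithm does not need to know $\kappa$ or $R$.

**Corollary 17.** *Let $M$ be column sufficient and let $S$ be nonempty and bounded. Run Algorithm 8 of [1] with $\sup_k\theta_k<1-\gamma$, in the notation of Remark 10. Then $\|H(z^k)\|=O(e^{-c\sqrt k})$ for some $c>0$.*

*Proof.* If $\|H(z^k)\|$ had a limit $h>0$, then $\mu_k\ge\beta(h)$. Lemma 14(ii) and (19) would bound $s_k$ away from zero, contradicting (16). So $H(z^k)\to0$.

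By Lemma 14(i) and (20), $\operatorname{dist}(x^k,S)\to0$. Hence the iterates are bounded, and $\|A\|\le C'L_k$ for large $k$, where $L_k=\ln(e+1/\mu_k)$. Since $r^k=\theta_k\Phi$, equations (15) and (22) give

$$J\bigl(\Delta x+(1-\theta_k)(x-\bar x)\bigr)=\bigl(\Delta\mu+(1-\theta_k)\mu\bigr)A-(1-\theta_k)\bar\xi.$$

Thus $V\le C'L_k$ by (23) and (21). We also have $V\le C'\|H\|/\mu$ by Lemma 14(iii). The first bound in (19) therefore gives $s_k\ge1/(C'L_k)$.

Put $b_k=-\ln\|H(z^k)\|$. For large $k$, $\mu_k\ge\gamma\|H(z^k)\|^2$, so $b_{k+1}\ge b_k+1/(C'b_k)$. Hence $b_k^2$ grows at least linearly. □

We next treat the classical kernels. They need a stricter tolerance, but they allow any choice of $\beta$.

**Theorem 18.** *Let $M$ be sufficient, let the LCP be solvable, and let the kernel have a light tail. Suppose that, in addition to (15), the errors satisfy*

$$|r_i^k|\le\Theta\,\zeta_i^k\qquad(i\in N,\ k\ge0) \tag{26}$$

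*for a fixed parameter $\Theta\ge0$. Then every run has a number $c<1$ such that $\|H(z^{k+1})\|\le c\|H(z^k)\|$ for all $k$. Moreover, $\operatorname{dist}(x^k,S)\to0$ R-linearly.*

*Proof.* We first show that $H(z^k)\to0$. The argument uses an auxiliary sequence, as in the analysis of infeasible interior-point methods [22]. Suppose that $\|H(z^k)\|\to h>0$. Then $\mu_k\ge\beta(h)$, and $\sum s_k<\infty$ by (16).

Choose $k_0$ such that $(1+\Theta)s_k\le1/2$ for $k\ge k_0$. Define $\tilde x^{k_0}=x^{k_0}$ and

$$\tilde x^{k+1}=\bigl(1-(1+\Theta)s_k\bigr)\tilde x^k+\Theta s_kx^k+s_kx^*.$$

Write $\Phi^k=\Phi(z^k)$. Concavity of $\Phi$ and (26) give $\Phi^{k+1}\le(1-s_k)\Phi^k+\Theta s_k\zeta^k$. The map $m$ is also concave, with $m(x^*)=0$ and $m(x^k)=\Phi^k+\zeta^k$. Therefore

$$m(\tilde x^{k+1})-\Phi^{k+1}\ge\bigl(1-(1+\Theta)s_k\bigr)\bigl(m(\tilde x^k)-\Phi^k\bigr).$$

The initial difference is $\zeta^{k_0}>0$, and the infinite product of the factors is positive. So there is $c_0>0$ with

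$$\tilde x_i^k\ge\Phi_i^k+c_0,\qquad F_i(\tilde x^k)\ge\Phi_i^k+c_0\qquad(i\in N,\ k\ge k_0). \tag{27}$$

These are consistent linear systems with a fixed matrix and bounded right-hand sides. By Hoffman's bound [18], they have a bounded sequence of solutions $\hat x^k$.

We claim that $t^k$ is bounded. Otherwise, pass to a subsequence on which each $t_i^k$ has a limit in $[-\infty,\infty]$, and at least one limit is infinite. Put $d^k=x^k-\hat x^k$, and note that $m(x^k)=\Phi^k+\zeta^k$ is bounded.

If $t_i^k\to+\infty$, then $x_i^k\to+\infty$ and $y_i^k-\Phi_i^k=\zeta_i^k\to0$. By (27) for $\hat x^k$, we get $d_i^k(Md^k)_i\to-\infty$. The same holds if $t_i^k\to-\infty$. All other products are bounded. This contradicts Väliaho's theorem [16], which states that a sufficient matrix satisfies

$$d^\top Md\ge-C'\sum_{i}\max\{0,d_i(Md)_i\}\qquad\text{for all }d.$$

Thus $u^k$ is bounded, and the weights $w_i$ are bounded away from zero. By (11) and (15), $V$ is bounded. Then (19) contradicts $\sum s_k<\infty$. Hence $H(z^k)\to0$.

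We now prove the rate. Since $0<G\le G_0$, we have $\|m(x)\|\le C'\|H\|$. Lemma 13 therefore applies for all large $k$. Adding (15) and (22) gives

$$J(\Delta x+x-\bar x)=\xi:=r+(\mu+\Delta\mu)A-\bar\xi.$$

By (22), (26), and Proposition 3(ii), $|\xi_j|\le C'\mu\ell(u_j)=C'w_j\tau_j$. Moreover, $\Delta t+t-\bar t=K\xi$, with $K$ as in Lemma 7.

Fix $i$. If $\tau_j\le\tau_i$, then (12) gives $|K_{ij}\xi_j|\le C'\tau_j\le C'\tau_i$. If $\tau_j>\tau_i$, then $\ell(u_j)\le C\ell(u_i)$, so $|\xi_j|\le C'w_i\tau_i$. Again (12) gives $|K_{ij}\xi_j|\le C'\tau_i$.

Summing over $j$ and using (21), we obtain $V\le C'$ for all large $k$. Each of the finitely many earlier iterations strictly decreases $\|H\|$. The conclusions follow from (16), (19), and (20). □

Finally, we consider nonlinear maps

$$F(x)=Mx+q+E^\top g(Ex), \tag{28}$$

where $E\in\mathbb R^{l\times n}$ is arbitrary. These include the optimality conditions for minimizing $\varphi(Ex)$ plus a linear function over a polyhedron, with $g=\nabla\varphi$. The Jacobian of $F$ may be singular everywhere.

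**Theorem 19.** *In (28), let $M$ be positive semidefinite, and let $g'$ be locally Lipschitz and positive definite at every point. Suppose that (1) is solvable, the kernel has a Cauchy tail, and $\beta(h)=\gamma h$. Then the iterates are bounded and $\|H(z^{k+1})\|\le c\|H(z^k)\|$ for all $k$. The number $c<1$ does not depend on the errors and depends on the starting point only through $\mu_0$. Also, $\|m(x^k)\|\to0$ R-linearly.*

*Proof.* Every $F'(x)$ is positive semidefinite, so Lemma 11(i) applies. Let $\Omega_0=\{z\in\Omega:\mu\le\mu_0\}$. In this proof, $C'$ may depend on $\mu_0$.

*Boundedness.* For $z\in\Omega_0$, put $\Lambda=\ln(1+\|u\|_\infty)$ and $m_i=m_i(x)$. By (4) and (5),

$$|m_i|\le C\mu(1+\Lambda),\qquad m_i\le\mu\bigl(C-c_1\ln(1+|u_i|)\bigr).$$

In particular, $m_i|t_i|\le C\mu^2$ for every $i$. Monotonicity, with $x^*\in S$ and $y^*=F(x^*)$, gives

$$0\le(x-x^*)^\top(y-y^*)\le\sum_i\bigl(m_i^2+m_i|t_i|+|m_i|(x_i^*+y_i^*)\bigr).$$

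Separating an index of largest $|t_i|$ and dividing by $\mu$, we find

$$\|t\|_\infty(c_1\Lambda-C)\le C'\mu(1+\Lambda)^2+C'(1+\Lambda).$$

If $\|t\|_\infty\to\infty$ along a sequence, then $\Lambda\to\infty$, and eventually

$$\|t\|_\infty\le C'(1+\mu\Lambda)\le C'\bigl(1+\mu_0\ln(1+\|t\|_\infty/\mu_0)\bigr).$$

This is impossible, so $t$ is bounded on $\Omega_0$. With $L=\ln(e+1/\mu)$, it follows that $\mu\|A\|+\|m(x)\|\le C'\mu L$. Hence $x$ stays in a closed ball $X$.

*A uniform matrix estimate.* The convex hull $\mathcal B$ of $\{g'(Ex):x\in X\}$ is a compact set of positive definite matrices. Put $M_B=M+E^\top BE$. We claim that

$$\|Ed\|+\max_i\,\min\{p_i,1-p_i\}\,|(d-M_Bd)_i|\le C'\|(I-P+PM_B)d\| \tag{29}$$

for all $B\in\mathcal B$, all $d$, and all diagonal $P$ with entries $p_i\in[0,1]$.

For fixed $B$, the second term is bounded by Lemma 7. The vector $d'$ given by Lemma 6 for $M_B$ satisfies $d'^\top M_Bd'\le0$. Thus $Ed'=0$, and (10) bounds the first term. Replacing $B$ by $B_1$ changes $M_Bd$ by at most $\|E\|\|B-B_1\|\|Ed\|$. For $B_1$ near $B$, the resulting changes are absorbed by $\|Ed\|/2$. A finite cover of $\mathcal B$ proves (29).

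*The step length.* By (15) and (29), $V\le C'L$ and $\|E\Delta x\|\le C'\mu L$. Since $\mu L^2$ is bounded on $\Omega_0$, we have $\|E\Delta x\|^2\le C'\mu$. The error in linearizing $F$ along $s\Delta x$, $s\le1$, is therefore at most $C'\mu s^2$. As $\phi$ is 1-Lipschitz in its last argument, (7) gives $\|e(s)\|\le C'\mu V^2s^2$ for $s\le1/(4V)$. By (18), it suffices to bound $V$ on $\Omega_0$.

Suppose that $V\to\infty$ along a sequence of points and admissible directions. Then $\mu\to0$, because $V\le C'L$. On a subsequence, $x\to\bar x$, and $\bar x\in S$ since $m(x)\to0$. Eventually (21) holds with $D=2$.

We have $y-\bar y=M_B(x-\bar x)$ for some $B\in\mathcal B$. Since $m(x)=x-\max\{t,0\}$, we can write

$$m(x)-m(\bar x)=(I-\hat P+\hat PM_B)(x-\bar x)$$

with a diagonal $\hat P$ whose entries lie in $[0,1]$. By (29), $\|E(x-\bar x)\|\le C'\mu L$. Hence $\bar e=F'(x)(x-\bar x)-(y-\bar y)$ has norm at most $C'\mu^2L^2\le C'\mu$.

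Identity (22) now has the extra term $P\bar e$, and (24) has the extra term $\lambda P\bar e$. Thus $d=\Delta x+\lambda(x-\bar x)$ satisfies

$$\|Jd\|\le C'\mu,\qquad d-F'(x)d=\Delta t+\lambda(t-\bar t-\bar e).$$

By (29) and $w_i\tau_i\ge c_1\mu$, we get $V\le C'$, a contradiction. The last assertion follows from $\|m(x)\|\le C'\mu L$. □

## 5. Test Problems and Lower Bounds

We analyze two small problems exactly. They show why the hypotheses of Section 4 are needed.

*Problem 1.* Let $n=2$ and $F_1(x)=F_2(x)=(x_1+x_2)/2-1$. The matrix is symmetric positive semidefinite. Write $x=(\omega+v,\omega-v)$. Then $S=\{\omega=1,\ |v|\le1\}$ and $t=(1+v,1-v)$. Since $f(u)=u+f(-u)$,

$$\Phi_1=\omega-1-\mu f\Bigl(\frac{-1-v}\mu\Bigr),\qquad \Phi_2=\omega-1-\mu f\Bigl(\frac{v-1}\mu\Bigr). \tag{30}$$

At $v=0$, the matrix $J$ has the eigenvalue $T(1/\mu)$, which tends to zero with $\mu$. Since $f$ is increasing and $f'\ge1/2$ on $[0,\infty)$, we have $|\Phi_1-\Phi_2|\ge(|v|-1)/2$. Consequently,

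$$\|H\|\ge(|v|-1)/3. \tag{31}$$

We say that the method *contracts uniformly* on a problem if there are $c\in(0,1)$ and $\bar\mu>0$ such that

$$\min_{0\le s\le1}\|H(z+s\Delta z)\|\le c\|H(z)\| \tag{32}$$

for every $z\in\Omega$ with $\mu\le\bar\mu$ and every admissible direction.

**Theorem 20.** *Let $\beta(h)=\gamma h$ and $\theta>0$. For any kernel in the sense of Definition 1, the following are equivalent.*

*(a) The kernel has a Cauchy tail.*

*(b) On every solvable column sufficient LCP, each iteration of Algorithm 9 reduces $\|H\|$ by a ratio at most some $c<1$ that is independent of $z^0\in\Omega$ and of the errors.*

*(c) The method contracts uniformly on Problem 1.*

*Proof.* Theorem 15 gives (a)⇒(b). Every point of $\Omega$ can be a starting point, so (b)⇒(c). Assume (c), and let $\mu$ be small.

First take $v=0$ and choose $\omega$ so that $\Phi=0$. This point lies in $\Omega$ and has $\|H\|=\mu$. The exact direction has $\Delta v=0$ by symmetry. On $v=0$ we have $\Phi_1=\omega-f_1(\mu)$, where

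$$f_1(\xi)=\xi f(1/\xi),\qquad f_1''(\xi)=\rho(1/\xi)/\xi^3.$$

The step provided by (32) reaches a parameter $\mu'\le c\mu$ with $|\Phi_1|\le\mu$. Put $c'=(1+c)/2$. Taylor's formula, with the integral restricted to $[c'\mu,\mu]$, gives

$$\mu\ge|\Phi_1|=\int_{\mu'}^\mu(\xi-\mu')f_1''(\xi)\,d\xi\ge\frac{(1-c')^2}{\mu}\,\rho\Bigl(\frac1{c'\mu}\Bigr).$$

Hence $\rho(u)=O(u^{-2})$, and $\ell$ is bounded above.

Next define $\nu>0$ by $\gamma^2(1+2\nu^2)=1$. Take $v=0$ and choose $\omega$ so that $\Phi_1=\Phi_2=-\nu\mu$. Then $\|H\|=\mu/\gamma$ and $\Delta\mu=0$. For $0<\varepsilon\le\theta\nu\mu$, the error $r=(\varepsilon,-\varepsilon)$ is admissible and even satisfies $\|r\|\le\theta\|\Phi\|$. By (30), it gives

$$\Delta\omega=\nu\mu,\qquad \Delta v=\varepsilon/T(1/\mu).$$

By (31), a step that does not increase $\|H\|$ has $s\Delta v\le2$. Concavity gives $\Phi_i(z+s\Delta z)\le-(1-2s)\nu\mu$. Since $\mu$ is unchanged, the new norm is at least $(1-2s)\|H(z)\|$. Therefore

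$$\min_{0\le s\le1}\|H(z+s\Delta z)\|\ge\Bigl(1-\frac{4T(1/\mu)}\varepsilon\Bigr)\|H(z)\|. \tag{33}$$

With $\varepsilon=\theta\nu\mu$, inequalities (32) and (33) give $T(1/\mu)\ge(1-c)\theta\nu\mu/4$. Thus $\ell$ is bounded away from zero at infinity. It is positive and continuous, so (a) holds. □

**Remark 21.** Suppose that the tail is light with $T(u)\asymp(1+|u|)^{-\alpha}$, $\alpha>1$. At the points just used, the tolerance (26) has order $\mu^\alpha$. By (33), any tolerance of larger order destroys uniform contraction. Thus (26) has the sharp order for these kernels. For CHKS, that order is $\mu^2$.

For light tails, the loss can persist throughout a run.

**Theorem 22.** *Let the kernel have a light tail with $T(u)=O(|u|^{-\alpha})$, where $\alpha>1$. For any parameters of Algorithm 9 with $\theta>0$, there are a starting point and errors satisfying (15) on Problem 1 such that*

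$$\|H(z^k)\|\ge c\,(k+1)^{-1/(\alpha-1)}\qquad\text{for all }k$$

*and some $c>0$. In particular, the CHKS function admits a run with $\|H(z^k)\|\ge c/(k+1)$.*

*Proof.* Put $\bar v=\sqrt\delta$. For $|v|\le\bar v$ and $\mu\le1$, we have $\Phi_i=\omega-1-\zeta_i$. By Proposition 3(ii), there is $C_0$ such that

$$0\le\zeta_i,\ w_i,\ \mu A_i\le C_0\mu^\alpha$$

on this set. Choose $\Gamma$ with $6C_0/(\delta\Gamma)\le\min\{\theta,\eta/4\}$. Start with $v=0$, $\Phi=0$, and $\mu_0\le1$ so small that

$$\Gamma\mu_0^{\alpha-1}\le\tfrac12,\qquad 3\mu_0<1/\bar v-1.$$

Then $\|H\|\le\mu_0$ throughout the run. We choose the errors so that $|v|\le\bar v$ is preserved.

By symmetry, assume that $-\bar v\le v\le0$. Let $s$ be the power of $\delta$ with $\delta\Gamma\mu^{\alpha-1}<s\le\Gamma\mu^{\alpha-1}$. Put $\Delta v=\bar v(1-v)/s$, so that $s\Delta v\le2$, and choose $\Delta\omega$ to make $r_1+r_2=0$. Then

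$$r_1-r_2=\zeta_2-\zeta_1+(w_1+w_2)\Delta v-(A_1-A_2)\Delta\mu.$$

Hence $\|r\|\le6C_0\mu^\alpha/s\le\theta\mu$, and the direction is admissible.

Every larger trial step takes $v$ to at least $v+(1-v)/\bar v\ge1/\bar v$. By (31), it is rejected. The step $s$ takes $v$ to $\bar v+(1-\bar v)v\in[0,\bar v]$. Each component of $e(s)$ is bounded by the change in $\zeta_i$ plus $w_is\Delta v+A_is|\Delta\mu|$, hence by $4C_0\mu^\alpha$. Thus $\|e(s)\|\le6C_0\mu^\alpha\le\eta s\mu/4$, and $s$ is accepted by Lemma 11(i).

It follows that $\mu_{k+1}\ge(1-\Gamma\mu_k^{\alpha-1})\mu_k$. Therefore $\mu_{k+1}^{1-\alpha}-\mu_k^{1-\alpha}$ is bounded above. Since $\|H(z^k)\|\ge\mu_k$, the result follows. □

*Problem 2.* Add to Problem 1 a third variable, with $F_3(x)=x_3-(x_1-x_2)/2$. The matrix is block triangular and is a $P_0$ matrix. It is not column sufficient, as $d=(1,-1,1/2)$ shows. The solution set $\{\omega=1,\ |v|\le1,\ x_3=\max\{v,0\}\}$ is nonempty and bounded, so the global assumptions of [1] hold.

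**Proposition 23.** *Let $\beta(h)=\gamma h$ and $\theta>0$. There is no kernel for which the method contracts uniformly on Problem 2.*

*Proof.* Use the point and direction from the second part of the proof of Theorem 20, with $\varepsilon=\theta\nu\mu$. Extend them by $x_3=\mu f(0)$ and $\Delta x_3=\Delta v/2$, so that $\Phi_3=r_3=0$. Along the step,

$$\Phi_3=-\frac\mu2\bigl(\psi(s\Delta v/\mu)-\psi(0)\bigr).$$

If $\|H\|$ does not increase, then $|\Phi_3|\le\mu/\gamma$. Since $\psi(u)\to\infty$, this forces $s\Delta v\le C\mu$, that is, $s\le CT(1/\mu)$. As before, the new norm is at least $(1-2s)\|H(z)\|$. The best possible ratio therefore tends to one as $\mu\to0$. □

## 6. Final Remarks

Bounded inverse Newton matrices are not needed for global linear convergence of the one-step smoothing Newton method on solvable sufficient LCPs. The tail of the kernel determines how accurately the linear systems must be solved. For the proportional target and the kernels considered here, a fixed positive forcing term gives a uniform rate exactly for Cauchy tails, and column sufficiency is then enough. This is a provable advantage of the arctangent smoothing over the CHKS and neural network functions.

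The ratios depend on the problem. We prove neither superlinear convergence nor convergence of the iterates to a single solution. The lower bounds concern the residual $\|H\|$ under worst-case admissible errors, which a particular linear solver need not produce. We do not know whether the bound in Corollary 17 can be improved to a linear rate.

## References

[1] Z. Wan, H. Li, and S. Huang, "A smoothing inexact Newton method for nonlinear complementarity problems," *Abstract and Applied Analysis*, 2015.

[2] Q. Li and D. H. Li, "A smoothing Newton method for nonlinear complementarity problems," *Advanced Modeling and Optimization*, vol. 13, pp. 141–152, 2011.

[3] C. Chen and O. L. Mangasarian, "A class of smoothing functions for nonlinear and mixed complementarity problems," *Computational Optimization and Applications*, vol. 5, pp. 97–138, 1996.

[4] L. Qi, D. Sun, and G. Zhou, "A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities," *Mathematical Programming*, vol. 87, pp. 1–35, 2000.

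[5] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, "Inexact Newton methods," *SIAM Journal on Numerical Analysis*, vol. 19, pp. 400–408, 1982.

[6] S.-P. Rui and C.-X. Xu, "A smoothing inexact Newton method for nonlinear complementarity problems," *Journal of Computational and Applied Mathematics*, vol. 233, pp. 2332–2338, 2010.

[7] J. V. Burke and S. Xu, "The global linear convergence of a noninterior path-following algorithm for linear complementarity problems," *Mathematics of Operations Research*, vol. 23, pp. 719–734, 1998.

[8] B. Chen and N. Xiu, "A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen–Mangasarian smoothing functions," *SIAM Journal on Optimization*, vol. 9, pp. 605–623, 1999.

[9] L. T. K. Hien and C. B. Chua, "A global linear and local superlinear/quadratic inexact non-interior continuation method for variational inequalities," arXiv:1802.02563, 2018.

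[10] K. Hotta, M. Inaba, and A. Yoshise, "A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems," *Computational Optimization and Applications*, vol. 17, pp. 183–201, 2000.

[11] Z.-H. Huang, L. Qi, and D. Sun, "Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP," *Mathematical Programming*, vol. 99, pp. 423–441, 2004.

[12] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming," arXiv:2604.04376, 2026.

[13] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, 1991.

[14] H. Ma, L. A. Végh, and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815, 2026.

[15] R. W. Cottle, J.-S. Pang, and V. Venkateswaran, "Sufficient matrices and the linear complementarity problem," *Linear Algebra and Its Applications*, vol. 114/115, pp. 231–249, 1989.

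[16] H. Väliaho, "$P_*$-matrices are just sufficient," *Linear Algebra and Its Applications*, vol. 239, pp. 103–108, 1996.

[17] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, pp. 104–127, University of North Carolina Press, 1969.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[19] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and Its Applications*, vol. 112, pp. 189–193, 1989.

[20] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.

[21] Y. Ye and K. Anstreicher, "On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP," *Mathematical Programming*, vol. 62, pp. 537–551, 1993.

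[22] Y. Zhang, "On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem," *SIAM Journal on Optimization*, vol. 4, pp. 208–227, 1994.
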